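# A short analysis of iterative decoding for expander codes over the reals

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guruswami, Lee, and Wigderson showed that alternating local ℓ₁-minimization decodes real Tanner codes from a constant fraction of arbitrary errors, amplifying the remaining noise by a factor $2^{O(\log_d n)}$ in ℓ₁. Here the local subspace has constant distortion, the graph is the double cover of an $(n,d,O(\sqrt d))$-expander, and $d$ exceeds a constant.**

**We give a short, self-contained proof. It rests on one weighted inequality, valid for every error vector, which compares a decoding pass with a linear averaging operator. Under the same hypotheses, it also gives the ℓ₂-ℓ₁ guarantee those authors left open, again with a factor $2^{O(\log_d n)}$, and their bound on the distortion of the code.**

## I. Introduction

In error-correction over the reals, we receive $y=c+f$, where $c$ lies in a known subspace $X\subseteq\mathbb R^N$ and $f$ is close to sparse, and we must find an approximation $c'$ to $c$. This is the coding form of compressed sensing with a matrix whose kernel is $X$. For real $k\ge0$, let $\sigma_k(f)$ keep the $\lfloor k\rfloor$ entries of $f$ of largest magnitude, and define the *tail*

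$$\tau_k(f)=\|f-\sigma_k(f)\|_1=\min_{|F|\le k}\sum_{j\notin F}|f_j| .$$

An ℓ₁-ℓ₁ guarantee bounds $\|c'-c\|_1$ by a multiple of $\tau_k(f)$. An ℓ₂-ℓ₁ guarantee bounds $\|c'-c\|_2$ by a multiple of $\tau_k(f)/\sqrt k$. Kashin and Temlyakov [7] related such guarantees to the *distortion*

$$\Delta(X)=\sup_{0\ne x\in X}\frac{\sqrt N\|x\|_2}{\|x\|_1}.$$

Guruswami, Lee, and Razborov [3] built subspaces of low distortion from a real version of Tanner's codes [10]. Guruswami, Lee, and Wigderson [4] used this approach to reach constant distortion with sublinear randomness. In [5, Theorem 3] they proved an ℓ₁-ℓ₁ guarantee, with $k$ proportional to $N$, for a fast iterative decoder modeled on those of Sipser and Spielman [9] and Zémor [11]. That is the theorem we reprove.

The proof in [5] is the only earlier one we know. Indyk and Szarek [6] simplified the randomness reduction of [4], but they use different subspaces. Bhattacharyya and Nair [1] obtained a constant-factor ℓ₁-ℓ₁ guarantee for Tanner matrices with suitable local matrices, but their decoder solves a global linear program.

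The argument of [5] invokes the theorem of [7] at each vertex that sees few large errors, so it must keep track of the other vertices. It defines two sequences of vertex sets and two of edge sets, with a separate rule for the first step. It then shows by the expander mixing lemma that the vertex sets die out, and follows the noise along the edge sets.

We replace the local recovery theorem by an inequality that holds at *every* vertex, however many errors it sees. The idea is to let a coordinate be discounted fractionally. Decoding then moves the discounts by a linear averaging operator, and no vertices need to be classified. One use of Chebyshev's inequality shows that a round of decoding satisfies

$$\tau_{O(k/d)}(\text{new error})\le 32\,\tau_k(\text{old error})$$

for all $k$ up to a constant fraction of $N$. Iterating this proves the theorem. The first round is like any other, and neither [7] nor the mixing lemma is used.

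Several ingredients have precedents. The algorithm is that of [5], and the use of the spectral gap to shrink a set of errors comes from [9], [11]. With 0/1 discounts, the proof of Lemma 2 is the standard null space argument (see [2], [7]). Tails at two scales are compared in [3] for vectors of the code itself. Roth and Skachek [8] use the weights $0,\frac12,1$ to account for erasures over finite fields. Our contribution is the linear inequality of Lemma 2 and the analysis it permits.

## II. Real subspaces from expander codes

*Definition 1 (Expander):* An $(n,d,\lambda)$-expander is a simple $d$-regular graph $H$ on $n$ vertices whose adjacency matrix $A$ satisfies $\|Ag\|_2\le\lambda\|g\|_2$ whenever the entries of $g$ sum to zero. Its *double cover* $G$ has two copies $V_1,V_2$ of the vertex set, with $u\in V_1$ joined to $v\in V_2$ when $u,v$ are adjacent in $H$.

We index the coordinates of $\mathbb R^N$, $N=nd$, by the edges of $G$. The *block* $E(v)$ consists of the $d$ edges at $v$, in a fixed order. The blocks of each side partition the coordinates.

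*Definition 2 (Tanner subspace):* For a subspace $L\subseteq\mathbb R^d$, the subspace $T(G,L)$ consists of the vectors whose restriction to every block lies in $L$.

For $s=1,2$, let $P_s$ replace each entry of a vector by the average over its block on side $V_s$. We use expansion only in the following form: if $q\in\mathbb R^N$ has mean $\mu$, then

$$\|P_2P_1q-\mu\mathbf 1\|_2\le\frac\lambda d\,\|q\|_2 . \tag{1}$$

To see this, write $g(u)$ for the value of $P_1q-\mu\mathbf 1$ on the block of $u\in V_1$. Then $g$ sums to zero, and $\sqrt d\,\|g\|_2\le\|q\|_2$ because averaging and centering are orthogonal projections. The value of $P_2P_1q-\mu\mathbf 1$ on the block of $v\in V_2$ is $(Ag)(v)/d$, which gives (1).

## III. Using the subspaces for error-correction

Fix constants $c_0>1$ and $\kappa>0$, on which the $O(\cdot)$ notation may depend. Put

$$K=4c_0^2,\qquad \beta=\frac1{4K^2},\qquad d_0=\frac{2\kappa^2}{\beta^2}.$$

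*Theorem 1 (Main; [5, Theorem 3]):* Let $G$ be the double cover of an $(n,d,\lambda)$-expander with $\lambda\le\kappa\sqrt d$ and $d\ge d_0$. Let $L\subseteq\mathbb R^d$ be a subspace with $\Delta(L)\le c_0$. There is a deterministic algorithm, running in time $O(Nd^{O(1)}\log_dN)$, which on input $y=c+f$ with $c\in T(G,L)$ and $f\in\mathbb R^N$ returns $c'\in\mathbb R^N$ such that

$$\|c'-c\|_1\le2^{O(\log_dn)}\,\|f-\sigma_{\beta N}(f)\|_1 .$$

The fraction $\beta$ has order $c_0^{-4}$, as in [5]. The assumption on $\dim L$ made there is not needed for decoding.

A lower bound on $d$ is implicit in [5], whose proof needs a factor $O(c_0^4/d)$ to be less than one. Some such bound is necessary: if $d\le c_0^2$, then $L=\mathbb R^d$ is allowed, and $T(G,L)=\mathbb R^N$ corrects no errors. The remark at the end of the paper compares the two constants.

### A. The decoding algorithm

For $s=1,2$, the *pass* $D_s$ replaces the restriction of a vector to each block on side $V_s$ by a point of $L$ nearest to it in ℓ₁. Ties are broken by any fixed rule. The algorithm returns

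$$c'=(D_2D_1)^p\,y,\qquad\text{where}\quad\theta=\Big(\frac{\lambda}{\beta d}\Big)^2,\quad p=\Big\lceil\frac{\log N}{\log(1/\theta)}\Big\rceil .$$

Since $\theta\le d_0/(2d)\le\frac12$, we have $\log(1/\theta)=\Omega(\log d)$. As $d<n$, this gives $p=O(\log_dn)$.

Each nearest point is found by a linear program with $O(d)$ variables and constraints, for which we charge time $d^{O(1)}$, as does [5]. There are $2np$ such programs, so the running time is as claimed.

### B. Analysis of the decoder

Fix $c\in T(G,L)$. For a nonnegative vector $q\in\mathbb R^N$ of *discounts*, define

$$[x]_q=\sum_j(1-q_j)_+\,|x_j|,\qquad\text{where } t_+=\max(t,0).$$

For example, $[x]_{\mathbf 1_F}$ is the ℓ₁ mass of $x$ outside the set $F$.

*Lemma 2 (One pass):* For all $x\in\mathbb R^N$, $q\ge0$, and $s\in\{1,2\}$,

$$[D_sx-c]_{KP_sq}\le4\,[x-c]_q .$$

*Proof:* Both sides are sums over the blocks on side $V_s$, so consider one block. Let $e$ and $h$ be the restrictions of $x-c$ and $D_sx-c$ to it. Let $a$ be the average of $q$ on it, and put $w_j=\min(q_j,1)$.

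The restriction of $c$ lies in $L$ and was a candidate for the nearest point. Hence $h\in L$ and $\|e-h\|_1\le\|e\|_1$, so

$$\begin{aligned}\|h\|_1&\le\sum_j\big(|h_j|+|e_j|-|e_j-h_j|\big)\le2\sum_j\min(|h_j|,|e_j|)\\&\le2\sum_jw_j|h_j|+2\sum_j(1-w_j)|e_j| .\end{aligned}$$

By Cauchy–Schwarz, $w_j^2\le q_j$, and $\Delta(L)\le c_0$,

$$\sum_jw_j|h_j|\le\sqrt{ad}\,\|h\|_2\le c_0\sqrt a\,\|h\|_1\le\Big(\frac14+c_0^2a\Big)\|h\|_1 .$$

Substituting and rearranging gives

$$(1-Ka)_+\|h\|_1\le4\sum_j(1-q_j)_+|e_j| , \tag{2}$$

where we may take the positive part because the right side is nonnegative. This is the claim for one block. ∎

*Lemma 3 (One round):* For all $x\in\mathbb R^N$ and $0\le k\le\beta N$,

$$\tau_{\theta k}(D_2D_1x-c)\le32\,\tau_k(x-c).$$

*Proof:* Let $F$, with $|F|\le k$, attain $\tau_k(x-c)$, and put $r=P_2P_1\mathbf 1_F$. Applying Lemma 2 twice gives

$$[D_2D_1x-c]_{K^2r}\le16\,[x-c]_{\mathbf 1_F}=16\,\tau_k(x-c).$$

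On the left, every coordinate with $r_j\le2\beta$ has weight at least $1-2\beta K^2=\frac12$. It therefore suffices to show that at most $\theta k$ coordinates have $r_j>2\beta$. The mean $\mu$ of $\mathbf 1_F$ is at most $\beta$, so each of them contributes at least $\beta^2$ to $\|r-\mu\mathbf 1\|_2^2$. By (1), this sum is at most $(\lambda/d)^2k=\beta^2\theta k$. ∎

*Proof of Theorem 1:* Apply Lemma 3 $p$ times, starting from $x=y$ and $k=\beta N$. Since $\theta^p\beta N<1$,

$$\|c'-c\|_1=\tau_{\theta^p\beta N}(c'-c)\le32^p\,\tau_{\beta N}(f),$$

and $32^p=2^{O(\log_dn)}$. ∎

## IV. Euclidean guarantees from the same argument

The proof of the main theorem is complete. The same two lemmas also answer the question, raised in the introduction of [5], of an ℓ₂-ℓ₁ guarantee for this decoder.

*Theorem 4:* Under the hypotheses of Theorem 1, and with $k=\beta N/2$, the same output $c'$ satisfies

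$$\|c'-c\|_2\le(32c_0^2)^p\,\|f-\sigma_{\beta N}(f)\|_2\le\frac{2^{O(\log_dn)}}{\sqrt k}\,\|f-\sigma_k(f)\|_1 .$$

In particular, if $d=n^\delta$ for a fixed $\delta>0$, the factor $2^{O(\log_d n)}$ is the constant $2^{O(1/\delta)}$.

*Proof:* Use $\Delta(L)\le c_0$ on the left of (2) and Cauchy–Schwarz on the right to get

$$(1-Ka)_+\|h\|_2\le4c_0\Big(\sum_j(1-q_j)_+^2\,e_j^2\Big)^{1/2}.$$

Square this and sum over blocks. The result is Lemma 2 with constant $4c_0$, where $[x]_q$ now means the ℓ₂ norm of the vector with entries $(1-q_j)_+x_j$. The proof of Lemma 3 then applies unchanged to ℓ₂ tails, with constant $2(4c_0)^2=32c_0^2$. Iterating gives the first inequality.

The second follows from Stechkin's estimate, whose proof we recall. Let $\gamma=\tau_k(f)$. At most $k$ entries of $f-\sigma_k(f)$ exceed $\gamma/k$ in magnitude, and the squares of the others sum to at most $\gamma^2/k$. Thus $\|f-\sigma_{2k}(f)\|_2\le\gamma/\sqrt k$. ∎

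*Corollary 5:* Under the hypotheses of Theorem 1, $\Delta(T(G,L))\le N^{O(1/\log d)}$.

*Proof:* Given $c\in T(G,L)$, take $f=-c$. Then $y=0$ and $c'=0$, so Theorem 4 gives $\|c\|_2\le2^{O(\log_dn)}\|c\|_1/\sqrt{\beta N/2}$. ∎

This recovers the distortion bound proved separately in [4] and quoted as [5, Theorem 1]. That statement assumes only $\lambda\le d^{0.9}$, and places the coordinates on the edges of $H$ itself. The weaker eigenvalue bound still gives $\log(1/\theta)=\Omega(\log d)$ for large $d$, and for bounded $d$ the trivial bound $\Delta\le\sqrt N$ suffices. To pass to $H$, order the blocks of $G$ as in $H$ and copy each entry to the two edges covering it. This maps $T(H,L)$ into $T(G,L)$ and preserves the ratio defining distortion.

*Remark (The degree threshold):* Our $d_0$ has order $\kappa^2c_0^8$, while the calculation in [5] needs order $\kappa^2c_0^4$. The theorem in [5] does not specify this constant. The smaller threshold also follows from Lemma 2, with $\beta/2$ in place of $\beta$, if we round the discounts after every pass. Doing so brings back the sets of [5].

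Let $F_0$ attain $\tau_{\beta N/2}(f)$. Let $Q_i$ be the averaging operator for the side used in pass $i$, and put $F_i=\{j:(Q_i\mathbf 1_{F_{i-1}})_j>1/(2K)\}$. By Lemma 2, the ℓ₁ error outside $F_i$ after $i$ passes is at most $8^i\tau_{\beta N/2}(f)$. Markov's inequality gives $|F_1|\le N/(4K)$. For $i\ge1$ we have $Q_i\mathbf 1_{F_i}=\mathbf 1_{F_i}$. So (1), which holds with the sides in either order, gives $|F_{i+1}|\le(4K\lambda/d)^2|F_i|$ whenever $|F_i|\le N/(4K)$. Hence $F_i$ is empty after $O(\log_dn)$ passes, provided $d\ge32K^2\kappa^2$.
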